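# Horizon-Independent Grids for CVaR-based Safety Analysis of Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse safe sets are computed on grids, and the usual error bounds grow with the time horizon. We remove this dependence for Lipschitz control systems on a $d$-dimensional cube with Lipschitz costs and additive isotropic Gaussian noise of standard deviation $\sigma$. For fixed $d$, one grid with mesh of order $\varepsilon\sigma^{d+1}$ (finer by a logarithmic factor if $d=1$) gives $\varepsilon$-accurate values and policies at every risk level and on every horizon, finite or infinite. No stability constant, mixing time, or absorption time enters the bound. The exponent $d+1$ is optimal among methods that evaluate the dynamics only on the grid. We also treat general transition kernels dominated by a measure of mass $L$. Over $N$ steps, small relative errors in such a kernel are amplified by $O(L\log N/\log\log N)$, up to an additive term of order $1/N$. This order is sharp for $N\ge L^3$.

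## I. Introduction

Stochastic safety analysis identifies the initial states from which a controller can keep the risk of harm below a threshold. Risk may be measured by the probability of failure [1], [2], or by the Conditional Value-at-Risk (CVaR) of the largest cost along a trajectory [3]. Wei, Fauß, and Chapman [4] solved the CVaR problem on an infinite horizon by value iteration on an augmented state space. They also proposed risk-averse reach-avoid problems on long horizons as the next subject of study.

These solutions are exact on a continuous state space, but they are implemented on grids. The difference matters most in the intended applications. A drainage system that is actuated every few minutes and must work for decades has a horizon of millions of steps. Moreover, an error in the dynamic program is divided by the risk level $\alpha$, which is as small as $0.0005$ in [4]. Must the grid be refined as the horizon grows and the risk level shrinks?

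The standard estimates require this. They multiply a one-step error by the horizon $N$ [5], [6], and the same factor appears in current work [7]. For Gaussian noise, Pinsker's inequality improves $N$ to $\sqrt N$, which still diverges. Infinite-horizon estimates use a contraction property or a Lyapunov-type function to truncate time [8]. However, a system with noise level $\sigma$ can take $\exp(\Omega(\sigma^{-2}))$ steps to reach a target, so truncation at the absorption time calls for an exponentially fine grid.

For *finite* state spaces, horizon-independent perturbation bounds are known. Changing each transition probability of an $n$-state system by a factor $1\pm\delta$ changes stationary distributions, hitting probabilities, and game values by amounts that depend only on $n$ and $\delta$ [9]–[11]. Finite-horizon versions appear in reinforcement learning [12], [13]. For stationary policies, [13] obtains the factor $\exp(O(n\delta))$. These results do not justify a grid. With mesh $h$, the number $n$ has order $h^{-d}$ and $\delta$ has order $h$, so $n\delta$ does not tend to zero.

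We develop a perturbation theory in which the number of grid points plays no role. There are three main results.

1. For Lipschitz systems and costs on $[0,1]^d$ with additive isotropic Gaussian noise, a mesh of order $\varepsilon\sigma^{d+1}$ gives accuracy $\varepsilon$ for all $N\le\infty$ and all $\alpha\in(0,1]$ (Theorem 2, Corollary 1). A logarithm is lost when $d=1$. An absorbing target is allowed, so infinite-horizon reach-avoid problems are included.
2. A mesh coarser than $\sigma^{d+1}$ by a polylogarithmic factor can cause an error of constant size, for any method that sees the dynamics only on the grid (Theorem 4).
3. For kernels dominated by a measure of mass $L$, the worst-case amplification of relative errors has order $L\log N/\log\log N$ when $N\ge L^3$. A lower bound on the kernel removes the dependence on $N$ (Theorems 3 and 5).

The idea is to charge each model error to a fluctuation of the value process, instead of to a time step. A non-negative supermartingale has a bounded budget for crossing a level that only moves down. This is the classical principle behind Doob's upcrossing inequality and Tanaka's formula. In finite models, Zhou et al. [14] likewise use the monotonicity of values in the remaining time to bound sums along a trajectory, with constants that grow with the number of states. Our main step is to construct a small family of levels that detects every fluctuation on a continuous state space.

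Section II fixes notation, and Section III states the problem. Section IV introduces the levels, Section V proves the error bounds, and Section VI shows their sharpness. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $r_+=\max\{r,0\}$ and $r\vee r'=\max\{r,r'\}$. The norm $\|\cdot\|$ is the maximum norm, and products of metric spaces carry the maximum metric. Inequalities between measures hold setwise. For a Borel space $S$, $\mathcal M_S$ is the set of Borel functions from $S$ to $[0,1]$. For $M\ge16$, let $\Lambda(M)=\log M/\log\log M$.

### B. Conditional Value-at-Risk

For a random variable $Y$ with values in $[0,1]$ and $\alpha\in(0,1]$, we have [15]
$$\mathrm{CVaR}_\alpha(Y)=\min_{s\in[0,1]}\Big(s+\tfrac1\alpha E(Y-s)_+\Big).\tag{1}$$
This quantity lies in $[E(Y),1]$. If $Y$ changes by at most $e$ on every outcome, then its CVaR changes by at most $e$.

## III. Problem Statement

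The state space $S$ and the control space $C$ are Borel spaces, and the stage cost $c:S\times C\to[0,1]$ is Borel. The *plant* has a Borel transition kernel $Q(\mathrm dy|x,u)$. Policies $\pi$ may be randomized and history-dependent. For $N\in\mathbb N\cup\{\infty\}$, define
$$Y_N=\sup_{0\le t<N}c(X_t,U_t),\qquad V_{\alpha,N}(x)=\inf_\pi\mathrm{CVaR}^\pi_{\alpha,x}(Y_N).$$
The risk-averse safe sets are $\mathcal S^r_{\alpha,N}=\{x:V_{\alpha,N}(x)\le r\}$. By (1),
$$V_{\alpha,N}(x)=\min_{s\in[0,1]}\Big(s+\tfrac1\alpha v_N(x,s)\Big),\qquad v_N(x,s)=\inf_\pi E^\pi_x(Y_N-s)_+.\tag{2}$$
The minimum exists because $v_N(x,\cdot)$ is 1-Lipschitz. If $c$ is the indicator of an unsafe set, then $v_N(x,0)$ is the least probability of failure.

Computations use a *model* with kernel $\hat Q$, whose quantities carry hats. We wish to compare $V$ with $\hat V$ and to bound the risk that the plant incurs under the model's optimal policy. Our main class of systems is the following.

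**Definition 1 (Gaussian system).** Let $\sigma\in(0,\frac12]$, let $f:[0,1]^d\times C\to[0,1]^d$ be Borel, and let $G\subseteq[0,1]^d$ be a Borel target, possibly empty. The state space is $[0,1]^d\cup\{\partial\}$. From a state in the cube,
$$X_{t+1}=\operatorname{clip}\big(f(X_t,U_t)+\sigma W_t\big),$$
where the $W_t$ are independent standard normal vectors and clip is the coordinatewise projection onto the cube. A new state that lies in $G$ is replaced by $\partial$, which is absorbing and has zero cost.

Clipping does not affect $Y_N$ if $c=1$ on the boundary of the cube and $G$ avoids the boundary.

**Definition 2 (Grid model).** Let $C$ be a compact metric space and $h>0$. Let $[x]=h\lfloor x/h\rfloor$ coordinatewise, and let $u\mapsto[u]$ be a Borel map of $C$ onto a finite subset that moves points by at most $h$. The grid model is the Gaussian system with the same $\sigma$ and $G$ and with
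$$\hat f(x,u)=f([x],[u]),\qquad\hat c(x,u)=c([x],[u]).$$

The grid model amounts to a finite Markov decision process on the cells and $\partial$. Its transition probabilities are Gaussian integrals.

## IV. Comparison Approach

Except in Corollary 1, the plant and the model share the cost $c$.

### A. Dynamic Programming on the Augmented State Space

As in [3], [4], we record a running maximum. Let $Z_0=s$ and $Z_{t+1}=Z_t\vee c(X_t,U_t)$. Then
$$(Y_N-s)_+=\sum_{t<N}(Z_{t+1}-Z_t).\tag{3}$$
Define $\hat v_0=0$ and
$$\hat v_{t+1}(x,z)=\inf_{u\in C}\Big\{(c(x,u)-z)_++\int\hat v_t\big(y,z\vee c(x,u)\big)\,\hat Q(\mathrm dy|x,u)\Big\}.\tag{4}$$
By induction, $0\le\hat v_t(x,z)\le1-z$, and $\hat v_t(x,z)$ is non-decreasing in $t$ and non-increasing in $z$. Let $\hat v_\infty=\lim_t\hat v_t$.

**Assumption 1 (Solvable model).** For every $t\le\infty$, the function $\hat v_t$ is Borel, and (4) holds with a Borel minimizer $\kappa_{t+1}(x,z)$. Here $\infty\pm1=\infty$.

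This holds under the continuity and compactness conditions of [4], by [4, Th. 1] and [3, Th. 2]. In the notation of [4], $\hat v_t=v_t^0-z$. By monotone convergence, it also holds if the model has finitely many distinct controls, as the grid model does. No such condition is placed on the plant.

Let $\hat\pi^s$ be the policy that sets $Z_0=s$ and $U_t=\kappa_{N-t}(X_t,Z_t)$. Given $x$ and $\alpha$, let $\hat\pi$ denote $\hat\pi^s$ for an $s\in[0,1]$ that minimizes $s+\hat v_N(x,s)/\alpha$.

### B. Levels and Gaps

**Definition 3 (Level).** A level is a map $a:\mathcal M_S\to[0,1]$ such that $\ell\le\ell'$ implies $a(\ell)\le a(\ell')$.

Means and quantiles under a fixed measure are levels. We need one more construction. Given a level $a$, a finite measure $\nu$, and $\lambda>0$, the *shifts* $a^\pm=a^\pm(\ell)$ are the solutions of
$$a^+-\lambda\int(\ell-a^+)_+\,\mathrm d\nu=a(\ell),\qquad a^-+\lambda\int(a^--\ell)_+\,\mathrm d\nu=a(\ell).\tag{5}$$
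Each left side is continuous and strictly increasing in the unknown, and non-increasing in $\ell$. Hence the solutions are unique, satisfy $0\le a^-\le a(\ell)\le a^+\le1$, and define levels.

For a finite measure $P$ and a number $r$, let
$$\operatorname{gap}(P,\ell,r)=\min\Big\{\int(\ell-r)_+\,\mathrm dP,\ \int(r-\ell)_+\,\mathrm dP\Big\}.$$
If $P$ is a probability measure, then
$$\int\min\{\ell,r\}\,\mathrm dP=\min\Big\{\int\ell\,\mathrm dP,\ r\Big\}-\operatorname{gap}(P,\ell,r),\tag{6}$$
because the left side equals both $\int\ell\,\mathrm dP-\int(\ell-r)_+\mathrm dP$ and $r-\int(r-\ell)_+\mathrm dP$.

**Definition 4 (Closeness).** The plant is $(\varepsilon,\zeta)$-close to the model if there are finitely many levels $a_j$ and weights $\gamma_j\ge0$, with $\sum_j\gamma_j\le\varepsilon$, such that
$$\Big|\int\varphi(\ell(y))\,(Q-\hat Q)(\mathrm dy|x,u)\Big|\le\sum_j\gamma_j\operatorname{gap}\big(\hat Q(\cdot|x,u),\ell,a_j(\ell)\big)+\zeta\tag{7}$$
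for all $(x,u)$, all $\ell\in\mathcal M_S$, and all 1-Lipschitz $\varphi:[0,1]\to\mathbb R$.

### C. Outline of Theory

Condition (7) concerns a single step. Theorem 1 shows that only the term $\zeta$ accumulates over time. Theorems 2 and 3 then verify (7), with $\zeta$ zero or very small, by constructing suitable levels.

## V. Theoretical Results

**Theorem 1 (Comparison).** *Let Assumption 1 hold, and let the plant be $(\varepsilon,\zeta)$-close to the model with $\varepsilon<1$. Let $N\in\mathbb N$. If $\zeta=0$, allow also $N=\infty$, with $N\zeta=0$. Then, for all $x\in S$, $s\in[0,1]$, and $\alpha\in(0,1]$,*
$$(1-\varepsilon)\hat v_N(x,s)-N\zeta\le v_N(x,s)\le E_x^{\hat\pi^s}(Y_N-s)_+\le\frac{\hat v_N(x,s)+N\zeta}{1-\varepsilon},\tag{8}$$
$$(1-\varepsilon)\hat V_{\alpha,N}(x)-\frac{N\zeta}\alpha\le V_{\alpha,N}(x)\le\mathrm{CVaR}^{\hat\pi}_{\alpha,x}(Y_N)\le\frac{\hat V_{\alpha,N}(x)+N\zeta/\alpha}{1-\varepsilon}.\tag{9}$$
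*The policies $\hat\pi^s$ and $\hat\pi$ are evaluated on the plant.*

*Proof.* Run the plant under any policy, with $X_0=x$ and $Z_0=s$. Let $E_t$ denote expectation given the history through $(X_t,U_t)$. Define
$$\ell_t=\hat v_{N-t}(\cdot,Z_t),\qquad m_t=\int\ell_{t+1}\,\mathrm d\hat Q(\cdot|X_t,U_t),\qquad I_t=Z_{t+1}-Z_t.$$
The function $\ell_{t+1}$ is determined by that history. The monotonicity of $\hat v$ gives $\ell_{t+1}\le\ell_t$, so each $a_j(\ell_t)$ is non-increasing in $t$. It is measurable because it is a monotone function of $Z_t$. By (4),
$$\ell_t(X_t)\le I_t+m_t,\quad\text{with equality under }\hat\pi^s.\tag{10}$$

*Upper bound.* Let
$$\varphi_t(r)=(1-\varepsilon)r+\sum_j\gamma_j\min\{r,a_j(\ell_t)\}.$$
Its slopes lie in $[1-\varepsilon,1]$, it vanishes at $0$, and $\varphi_{t+1}\le\varphi_t$. By (6), the integral of $\varphi_{t+1}\circ\ell_{t+1}$ under $\hat Q(\cdot|X_t,U_t)$ equals $\varphi_{t+1}(m_t)$ minus the weighted sum of gaps in (7). By (7), replacing $\hat Q$ by $Q$ adds at most that sum plus $\zeta$. Thus, under $\hat\pi^s$,
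$$E_t\,\varphi_{t+1}(\ell_{t+1}(X_{t+1}))\le\varphi_t(m_t)+\zeta\le\varphi_t(\ell_t(X_t))-(1-\varepsilon)I_t+\zeta.$$
Take expectations and sum over $t<N$. Since $0\le\varphi_t(r)\le r$, (3) gives the last inequality in (8). For $N=\infty$, apply monotone convergence to the partial sums.

*Lower bound.* Suppose first that $N<\infty$, and let
$$\psi_t(r)=r-\sum_j\gamma_j\min\{r,a_j(\ell_t)\}.$$
Again the slopes lie in $[1-\varepsilon,1]$ and $\psi_t(0)=0$, but now $\psi_{t+1}\ge\psi_t$. Under every policy, (6), (7), and (10) give
$$E_t\,\psi_{t+1}(\ell_{t+1}(X_{t+1}))\ge\psi_t(m_t)-\zeta\ge\psi_t(\ell_t(X_t))-I_t-\zeta.$$
Summing, and using $\ell_N=0$ and $\psi_0(r)\ge(1-\varepsilon)r$, proves the first inequality in (8). The case $N=\infty$ follows from $v_\infty\ge v_N$ and $\hat v_N\uparrow\hat v_\infty$.

Applying (8) with $Q=\hat Q$ and $\varepsilon=\zeta=0$ shows that $\hat v_N$ is the optimal value of the model. So (2) holds with hats. Now (9) follows from (1), (2), (8), and $s\ge0$. ∎

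The proof uses only the conditional law of the next state. It therefore also covers a plant whose kernel is chosen at each step by an adversary, provided that (7) holds with a fixed family of levels and weights.

We turn to Gaussian systems. Let
$$h_*=\sigma^{d+1}\quad(d\ge2),\qquad h_*=\sigma^2/\log(1/\sigma)\quad(d=1).$$

**Theorem 2 (Gaussian systems).** *There is a constant $A_d\ge1$, depending only on $d$, with the following property. Let the plant and the model be Gaussian systems with the same $\sigma$, $G$, and $c$, and with Borel dynamics $f$ and $\hat f$. If $\varepsilon\in(0,1)$ and*
$$\sup_{x,u}\|f(x,u)-\hat f(x,u)\|\le\varepsilon h_*/A_d,$$
*then the plant is $(\varepsilon,0)$-close to the model.*

Under Assumption 1, the optimal failure probabilities of the two systems therefore agree within a factor $1-\varepsilon$ on every horizon, however small they are.

The proof needs a lemma. Rescale the cube to $\Omega=[0,R]^d$, where $R=1/\sigma$, so that the noise is standard normal. For $\xi\in\Omega$, let $P_\xi$ be the law of $\operatorname{clip}(\xi+W)$. It has a positive density $p_\xi$ with respect to the $d$-fold product of Lebesgue measure plus unit atoms at $0$ and $R$.

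We have $|\partial_{\xi_i}\log p_\xi(y)|\le|y_i-\xi_i|+1$. This is immediate for $0<y_i<R$. At an atom it holds because the hazard rate of the standard normal law at $r\ge0$ is at most $(r+\sqrt{r^2+4})/2\le r+1$ [16]. Consequently,
$$|\log p_\xi(y)-\log p_{\xi'}(y)|\le d\,\|\xi-\xi'\|\,\big(\|y-\xi\|+\|\xi-\xi'\|+1\big).\tag{11}$$
Clipping does not increase the distance to $\xi$, so
$$P_\xi(\|y-\xi\|\ge w)\le2d\,e^{-w^2/2}.\tag{12}$$

**Lemma 1 (Levels for Gaussian noise).** *There are finitely many levels $a_j$ on $\mathcal M_\Omega$ and weights $\beta_j\ge0$, with $\sum_j\beta_j=O_d(\sigma/h_*)$, such that for all $\xi\in\Omega$ and $\ell\in\mathcal M_\Omega$,*
$$\int(1+\|y-\xi\|)\,|\ell(y)-m|\,P_\xi(\mathrm dy)\le\sum_j\beta_j\operatorname{gap}(P_\xi,\ell,a_j(\ell)),\qquad m=\int\ell\,\mathrm dP_\xi.$$

*Proof.* Choose $w_0=w_0(d)\ge6$ such that $40dw^4e^{-w^2/4}\le1$ for all $w\ge w_0$. The *scales* are the numbers $w=w_0,2w_0,4w_0,\dots$ that do not exceed $R$. We use two kinds of levels.

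- *Core levels.* Take a $1/(3dw_0)$-net of $\Omega$ with $O_d(R^d)$ points. For each net point $b$, let $\nu$ be the restriction of $P_b$ to $\{\|y-b\|\le w_0+1\}$. Use the mean $\int\ell\,\mathrm d\nu/\nu(\Omega)$, with weight $64w_0$.
- *Tail levels.* For each scale $w$, take a $w/(48d)$-net with $O_d((R/w)^d)$ points, and let $J=e^{w^2/12}$. For each net point $b$, let $\nu$ be the restriction of $P_b$ to $\{\|y-b\|\le3w\}$. Use the two shifts (5) of the mean $\int\ell\,\mathrm d\nu/\nu(\Omega)$, formed with this $\nu$ and $\lambda=8J^2w^2$. Each has weight $32w$.

The total weight is $O_d\big(R^d+R^d\sum_ww^{1-d}\big)=O_d(\sigma/h_*)$.

Fix $\xi$ and $\ell$, and write $P=P_\xi$ and $D=\int|\ell-m|\,\mathrm dP$. Partition $\Omega$ into the core $T_0=\{\|y-\xi\|<w_0\}$ and the shells $T_w=\{w\le\|y-\xi\|<2w\}$.

*Step 1: the core.* Take the core net point nearest to $\xi$. Let $\nu$ be its measure, $r$ the value of its level, and $g_0=\operatorname{gap}(P,\ell,r)$. The ball carrying $\nu$ contains $T_0$. By (11), the densities of $\nu$ and $P$ agree on this ball within a factor $2$. Since $r$ is the mean under $\nu$,
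$$g_0\ge\tfrac12\operatorname{gap}(\nu,\ell,r)=\tfrac14\int|\ell-r|\,\mathrm d\nu\ge\tfrac18\int_{T_0}|\ell-r|\,\mathrm dP.$$
Also,
$$P(T_0)(m-r)=\int_{T_0}(\ell-r)\,\mathrm dP+\int_{\Omega\setminus T_0}(\ell-m)\,\mathrm dP.$$
The triangle inequality therefore gives
$$\int_{T_0}|\ell-m|\,\mathrm dP\le16g_0+\int_{\Omega\setminus T_0}|\ell-m|\,\mathrm dP.\tag{13}$$

*Step 2: a shell.* Take the net point of scale $w$ nearest to $\xi$. Let $\nu$ be its measure, $r$ its mean, $a^\pm$ the shifts, and $g_w^\pm=\operatorname{gap}(P,\ell,a^\pm)$. The ball carrying $\nu$ contains $T_w$. By (11), the densities of $\nu$ and $P$ agree on this ball within the factor $J$. By (12), $\nu(\Omega)\ge\frac12$, and hence $|r-m|\le2JD$. We claim that
$$e_w:=\int_{T_w}(\ell-m)_+\,\mathrm dP\le2g_w^++D/w^2.\tag{14}$$

We may suppose that $e_w>D/w^2$. By (12) and the choice of $w_0$, we have $20J^3w^4P(T_w)\le1$. Thus,
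$$\int_{T_w}(\ell-m-\tau)_+\,\mathrm dP\ge e_w-\tau P(T_w)\ge e_w/2\qquad\text{for }0\le\tau\le10J^3w^2D.\tag{15}$$
If $a^+\le m+D$, then (5) and (15) with $\tau=D$ give
$$a^+\ge m-2JD+\frac{\lambda e_w}{2J}>m+2JD,$$
which is a contradiction. So $a^+>m+D$. Using (5) again,
$$a^+\le m+2JD+\lambda JD\le m+10J^3w^2D.$$
Now (15) yields $\int(\ell-a^+)_+\mathrm dP\ge e_w/2$, while $\int(a^+-\ell)_+\mathrm dP\ge a^+-m\ge D\ge e_w$. This proves (14). Replacing $\ell$ by $1-\ell$ gives the same bound for $(m-\ell)_+$, with $g_w^-$ in place of $g_w^+$.

*Step 3: summation.* Let $D^*=\int(w_0\vee\|y-\xi\|)\,|\ell-m|\,\mathrm dP$, so that $D^*\ge w_0D$. By (13), (14), and $\sum_w1/w\le2/w_0$,
$$D^*\le16w_0g_0+4\sum_ww\int_{T_w}|\ell-m|\,\mathrm dP\le16w_0g_0+8\sum_ww(g_w^++g_w^-)+\frac{16D^*}{w_0^2}.$$
The last term is at most $D^*/2$. Hence $2D^*\le64w_0g_0+32\sum_ww(g_w^++g_w^-)$. The integral in the lemma is at most $2D^*$. ∎

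*Proof of Theorem 2.* Fix $(x,u)$ with $x\ne\partial$. Let $\xi=R\hat f(x,u)$ and $\xi'=Rf(x,u)$, so that $\|\xi-\xi'\|\le\Delta:=R\varepsilon h_*/A_d$. If $A_d\ge6d$, then $2d\Delta(1+R)\le1$. Since $|e^r-1|\le2|r|$ for $|r|\le1$, (11) gives
$$|p_{\xi'}(y)-p_\xi(y)|\le4d\Delta\,(1+\|y-\xi\|)\,p_\xi(y).$$
Let $\varphi$ be 1-Lipschitz. Subtracting the constant $\varphi(m)$ and applying Lemma 1, we obtain
$$\Big|\int\varphi\circ\ell\,\mathrm d(P_{\xi'}-P_\xi)\Big|\le4d\Delta\sum_j\beta_j\operatorname{gap}(P_\xi,\ell,a_j(\ell)).$$
The weights $4d\Delta\beta_j$ sum to $O_d(\varepsilon/A_d)$, which is at most $\varepsilon$ for large $A_d$.

To include the target, compose $\ell\in\mathcal M_S$ with the map that sends $G$ to $\partial$ and fixes all other points. Composition preserves order, so levels remain levels. At $x=\partial$ the two kernels coincide. ∎

**Corollary 1 (One grid for all horizons and risk levels).** *Let the plant be a Gaussian system with a compact metric control space, and let $f$ and $c$ be $B$-Lipschitz on $[0,1]^d\times C$. Let $\varepsilon\in(0,1)$, and use the grid model with $h\le\varepsilon h_*/(A_dB)$. Then, for all $N\le\infty$, $\alpha\in(0,1]$, and $x\in S$,*
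$$\hat V_{\alpha,N}(x)-2\varepsilon\le V_{\alpha,N}(x)\le\mathrm{CVaR}^{\hat\pi}_{\alpha,x}(Y_N)\le\hat V_{\alpha,N}(x)+2\varepsilon,$$
*where $\hat\pi$ updates $Z_t$ with $\hat c$. In particular, $\hat{\mathcal S}^{r-2\varepsilon}_{\alpha,N}\subseteq\mathcal S^r_{\alpha,N}\subseteq\hat{\mathcal S}^{r+2\varepsilon}_{\alpha,N}$ for every $r$.*

*Proof.* First give the plant the cost $\hat c$. Since $\|f-\hat f\|\le Bh$, Theorems 1 and 2 yield (9) with $\zeta=0$. All CVaR values lie in $[0,1]$, so the asserted inequalities hold with $\varepsilon$ in place of $2\varepsilon$. Restoring $c$ changes $Y_N$ by at most $Bh\le\varepsilon$ on every trajectory. ∎

The last result of this section needs no geometry on the state space.

**Assumption 2 (Dominated model).** There are finitely many finite measures $\mu_i$ on $S$ with total mass $L$, a number $K\in[1,\infty]$, and $\delta\ge0$ such that for each $(x,u)$:

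1. $\mu_i/K\le\hat Q(\cdot|x,u)\le\mu_i$ for some $i$;
2. $(1-\delta)\hat Q(\cdot|x,u)\le Q(\cdot|x,u)\le(1+\delta)\hat Q(\cdot|x,u)$.

For example, any transition density bounded by $L$ on the unit cube satisfies the first condition with $K=\infty$.

**Theorem 3 (Dominated kernels).** *There is an absolute constant $A_0\ge1$ such that, under Assumption 2, the plant is $\big(A_0\delta L\Lambda(M),\,\delta L/M\big)$-close to the model for every finite $M\ge16$. If also $M\ge K$, then it is $\big(A_0\delta L\Lambda(M),\,0\big)$-close.*

The proof is in the Appendix. If $K<\infty$, then (8) and (9) hold on all horizons once $\delta$ is small, and the dependence on $K$ is sublogarithmic. If $K=\infty$ and $N\ge4$, take $M=N^2$. Then $\varepsilon=O(\delta L\log N/\log\log N)$, and (8) holds with $N\zeta\le1/N$ whenever $\varepsilon<1$.

**Remark 1 (Other noise laws).** Suppose that the plant has a positive transition density whose logarithm is $B'$-Lipschitz in $(x,u)$, and that $n$ balls of radius $1/B'$ cover $S\times C$. Let $\mu_i$ be $e$ times the transition law at the $i$th center. Rounding $(x,u)$ by at most $h$ gives a model that satisfies Assumption 2 with $L=en$, $K=e^2$, and $\delta=e^{B'h}-1$. So a mesh of order $\varepsilon/(B'n)$ gives $(\varepsilon,0)$-closeness.

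## VI. Examples Showing Sharpness

### A. The Exponent $d+1$

The first example packs a long random walk into the cube and hides a small drift between the grid points.

**Theorem 4 (Coarser grids fail).** *Fix $d$ and $\alpha\in(0,1]$. There are $B,A',\sigma_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $\sigma\le\sigma_0$ and*
$$h\ge A'\sigma^{d+1}\big(\log(1/\sigma)\big)^{(d-1)/2}.$$
*There are two uncontrolled Gaussian systems, with cost $c(x)=x_d$ and target $G=\{x_d\le\frac14\}$, whose dynamics are $B$-Lipschitz and agree on $(h\mathbb Z)^d\cap[0,1]^d$. At some initial state, their values $V_{\alpha,N}$ differ by at least $1/6$ for all $\sigma^{-2d}\le N\le\infty$.*

*Proof.* Work in $\Omega=[0,R]^d$ with $R=1/\sigma$ large. Let $w=3\sqrt{d\log R}$ and $k=\lfloor R/(10w)\rfloor-1$.

*Step 1: a long curve.* Take a snake path through the lattice $10w\{1,\dots,k\}^d$ that moves between neighbors, visits each vertex once, and exhausts the layers $x_d=\text{const}$ in increasing order. Let $p_0,p_1,\dots$ be its vertices, and let $e_j$ be the unit vector from $p_j$ to $p_{j+1}$. Parametrize the path by arc length as $\Gamma:[0,n]\to\Omega$. Then $n\le R^d$, $n$ has order $R^d/w^{d-1}$, and $\Gamma_d(s)/R=s/n+o(1)$ uniformly in $s$.

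For each edge except the first and last, let $T_j$ be its closed $w$-neighborhood, which is a box. Write $x\in T_j$ as $p_j+\tau e_j+y$ with $y\perp e_j$, and set
$$\theta(x)=10wj+\tau+\big\langle(1-\chi(\tau))e_{j-1}+\chi(\tau)e_{j+1},\,y\big\rangle.$$
Here $\chi=0$ for $\tau\le w$, $\chi=1$ for $\tau\ge9w$, and $\chi$ is affine in between.

Nonconsecutive boxes are at least $8w$ apart. The boxes $T_{j-1}$ and $T_j$ meet in the cube of radius $w$ about $p_j$. There, both formulas give $10wj+\langle e_{j-1}+e_j,x-p_j\rangle$ if the path turns, and $10wj+\langle e_j,x-p_j\rangle$ if it does not. So $\theta$ is well defined on $T=\bigcup_jT_j$.

*Step 2: the two systems.* On $T\times[-1,1]$, let $F(x,r)=\Gamma(\theta(x)+r)$. Then $\|F(x,r)-x\|\le4w$. The map $F$ is Lipschitz with an absolute constant, as three cases show.

- Within one box, this follows from the formula for $\theta$.
- For points in consecutive boxes, pass through a point of the intersection that lies coordinatewise between them.
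- For points in nonconsecutive boxes, combine $\|F(x,r)-x\|\le4w$ with their separation.

A real Lipschitz function extends from a subset of a metric space with the same constant [17]. Extend each coordinate of $F$ to $\Omega\times[-1,1]$, and clip the result to $\Omega$. Define
$$b(x)=\min\{\operatorname{dist}(x_1,Rh\mathbb Z),1\},\qquad f_\pm(x)=F(x,\pm b(x)).$$
These maps are Lipschitz with an absolute constant and agree on the grid.

*Step 3: the drift.* Let $\eta=\min\{Rh,1\}$. For large $A'$ and $R$, we have $n\eta\ge10^7/\alpha$. Then $N_1=\lceil40n/\eta\rceil$ is less than $R^{2d}$. With probability at least $1-\alpha/100$, we have $\|W_t\|\le w$ for all $t<N_1$. Condition on this event. The noise coordinates remain independent and symmetric, with variances at most $1$.

Start at $\Gamma(n/2)$, and ignore the target for now. Let $\Theta_t=\theta(X_t)\pm b(X_t)$, stopped when it leaves $[n/5,4n/5]$. Until then, $X_{t+1}=\Gamma(\Theta_t)+W_t$. Split $W_t$ along and across the current edge. This gives
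$$\Theta_{t+1}-\Theta_t=W_t^\parallel+\langle q_t,W_t^\perp\rangle\pm b(X_{t+1}),$$
where $q_t$ has Euclidean norm at most $1$ and depends only on $\Theta_t$ and $W_t^\parallel$.

The first two terms have conditional mean zero, and the increment has conditional variance at most $6$. The values of $x_1$ with $b(x)\ge\eta/4$ fill at least length $\frac12$ of every interval of length $2$. The noise density exceeds $0.24$ on $[-1,1]$. Hence $b(X_{t+1})$ has conditional mean at least $\eta/40$.

By Kolmogorov's maximal inequality for martingales, the martingale part of $\Theta$ reaches $n/20$ in absolute value by time $N_1$ with probability at most $2400N_1/n^2\le\alpha/100$. Thus each of the following has unconditional probability at least $1-\alpha/50$.

- Under $f_+$, the process stays above $0.45n$ and passes $0.8n$ by time $N_1$. It avoids $G$ until then, so $Y_N\ge0.79$.
- Under $f_-$, the process stays below $0.55n$ and passes $0.2n$ by time $N_1$. It is absorbed in $G$ by then, so $Y_N\le0.56$.

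The first CVaR is at least $0.98\cdot0.79>0.77$. By (1) with $s=0.56$, the second is at most $0.58$. ∎

A method that evaluates the dynamics only on this grid cannot distinguish the two systems. It errs by at least $1/12$ on one of them.

### B. The Factor $L\log N/\log\log N$

**Theorem 5 (Sharpness for dominated kernels).** *There are absolute constants $A''$ and $N_0$ with the following property. Let $L\ge8$ and $N\ge\max\{L^3,N_0\}$. There is a pair of finite uncontrolled chains that satisfies Assumption 2 with total mass at most $L$, with $K=100NL$, and with $\delta\le A''/(L\Lambda(N))$. From some initial state, on every horizon from $N$ to $\infty$, the model fails with probability at most $0.52$ and the plant fails with probability at least $0.73$.*

*Proof.* Let $k=\lfloor L/8\rfloor$, and let $m$ be the largest integer with $100k^2m^{m+1}\le N$. Since $k^2\le N^{2/3}$, we have $m\ge4$ and $m=\Omega(\Lambda(N))$ when $N_0$ is large. Put $\delta=2/(km)$.

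The model has sites $0,\dots,2k$ and starts at $k$. Both end sites are absorbing, and failure means reaching $2k$. From each interior site $i$, one ladder leads to $i+1$ and another to $i-1$. A ladder has $m$ transitions and $m-1$ intermediate states. Each ladder transition has probability $1/m$, and all remaining probability leads back to $i$.

Let $\mu$ give mass $1$ to each site and $1/m$ to each intermediate state. It dominates every row, and its mass is at most $6k$.

In the plant, multiply the transitions of the rightward ladders by $1+\delta$, and reduce the return probabilities accordingly. These were at least $\frac12$, so their relative change is at most $\delta$.

The successive distinct sites form a random walk. It is symmetric in the model and has odds $(1+\delta)^m$ in the plant. By the gambler's ruin formula, the model fails with probability $\frac12$, and the plant fails with odds $(1+\delta)^{km}\ge3$. In either chain, the expected number of moves of the walk is at most $k^2$, and a move takes at most $m^{m+1}$ steps in expectation. By Markov's inequality, each chain is absorbed before time $N$ with probability at least $0.99$.

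Finally, in both chains, mix every non-absorbing row with $\mu/\mu(S)$ at weight $1/(100N)$. This changes probabilities up to time $N$ by at most $0.01$, which gives the stated bounds. Assumption 2 holds with $\mu$ and the two unit masses at the end sites. ∎

Since $\Lambda(K)$ and $\Lambda(N)$ have the same order here, both parts of Theorem 3 are sharp in this range. In particular, a bounded density alone gives no uniform guarantee on an infinite horizon.

**Remark 2 (Bounded noise).** Theorem 2 does not extend to all noise laws. On $[0,1]$, let $X_{t+1}=\operatorname{clip}(f(X_t)+W_t)$, with $W_t$ uniform on $[-\frac14,\frac14]$. Take $f(x)=\max\{\frac14,x-\frac14\}$, $c(x)=x$, and $X_0=0$. Then $Y_\infty=\frac12$ almost surely. Now add any small $\Delta>0$ to $f$. A sufficiently long run of disturbances above $\frac14-\frac\Delta2$ carries the state to $1$, and such a run occurs almost surely. So $Y_\infty=1$. Our results do not certify the numerical example of [4], which uses a discrete disturbance.

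## VII. Conclusions

For Lipschitz systems and costs on a cube with additive isotropic Gaussian noise, the grid needed for CVaR-based safety analysis does not depend on the horizon or the risk level. At fixed dimension and accuracy, its mesh is $\sigma^{d+1}$ up to logarithmic factors. For general dominated kernels, a sharp factor $\log N/\log\log N$ remains. Our constants grow quickly with $d$, and we have not bounded the number of value iterations. It remains open whether randomized or higher-order schemes need far fewer points, and whether similar bounds hold when the noise enters only some coordinates.

## Appendix

*Proof of Theorem 3.* Let $\rho=\max\{8,\lceil\sqrt{\log M}\rceil\}$, and let $I$ be the least integer with $\rho^I\ge24M$. Fix one of the measures, $\mu=\mu_i$. For $0<p\le\mu(S)$, the quantile $q_p(\ell)=\min\{s:\mu(\ell\le s)\ge p\}$ is a level, and
$$\mu(\ell<q_p)\le p\le\mu(\ell\le q_p).\tag{16}$$
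We use the following levels, for all positive integers $k$ for which they are defined:

- the midpoints $\frac12(q_{k/\rho}+q_{(k+1)/\rho})$;
- the shifts (5) of $q_{k/2}$, with $\nu=\mu$ and $\lambda=1,\rho^{-1},\dots,\rho^{-I}$.

Their number is at most $\mu(S)(\rho+4I+4)=O(\mu(S)\Lambda(M))$.

Fix $\ell\in\mathcal M_S$ and a probability measure $P\le\mu$. Let $\Sigma$ be the sum of $\operatorname{gap}(P,\ell,a(\ell))$ over these levels. Write $F(s)=P(\ell\le s)$ and $H=\min\{F,1-F\}$.

*Step 1: a center.* The numbers $s$ with $P(\ell\le s)\ge\frac14$ and $P(\ell\ge s)\ge\frac14$ form an interval $[s_-,s_+]$, and $\mu(s_-\le\ell\le s_+)\ge P(s_-\le\ell\le s_+)\ge\frac12$. So some $k/2$ lies in $(\mu(\ell<s_-),\mu(\ell\le s_+)]$, and then $m=q_{k/2}$ lies in $[s_-,s_+]$. Below $m$ we have $F\le3H$, and above $m$ we have $1-F\le3H$. Therefore,
$$D:=\int|\ell-m|\,\mathrm dP\le3\int H(s)\,\mathrm ds.\tag{17}$$

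*Step 2: the bulk.* Suppose that $H(s)\ge2/\rho$. With $k=\lfloor\rho\,\mu(\ell\le s)\rfloor$, both $q=q_{k/\rho}$ and $q'=q_{(k+1)/\rho}$ are defined, and $q\le s<q'$. By (16), $P(q<\ell<q')\le1/\rho$. Hence $P(\ell\le q)$ and $P(\ell\ge q')$ are both at least $H(s)/2$. The gap at the midpoint is thus at least $(q'-q)H(s)/4$. Integrating over each interval $[q,q')$, we find that $\int_{\{H\ge2/\rho\}}H\,\mathrm ds$ is at most $4$ times the sum of the midpoint gaps.

*Step 3: the tails.* Let $e_+$ be the integral of $1-F$ over $\{1-F<2/\rho\}$. This set lies in $[m,\infty)$, because $2/\rho\le\frac14$. For $\tau\ge0$,
$$\int(\ell-m-\tau)_+\,\mathrm dP\ge e_+-\frac{2\tau}\rho,\qquad\int(m+\tau-\ell)_+\,\mathrm dP\ge\frac\tau4.\tag{18}$$
So the gap at $m+\tau$ is at least $e_+/16$ whenever $e_+/4\le\tau\le\rho e_+/4$.

Write the upper shifts of $m$ as $m+\tau_\lambda$, so that $\tau_\lambda=\lambda\int(\ell-m-\tau_\lambda)_+\,\mathrm d\mu$. This equation shows that $\tau_\lambda\le\tau_{\rho\lambda}\le\rho\tau_\lambda$. From $\mu\ge P$ and (18), we also get $\tau_1\ge e_+/4$. Hence either some $\tau_\lambda$ lies in $[e_+/4,\rho e_+/4]$, or the smallest $\tau_\lambda$ is at least $e_+/4$. In both cases, some upper shift has a gap $g$ with
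$$e_+\le16g+4\rho^{-I}\int(\ell-m)_+\,\mathrm d\mu.$$
The lower shifts give the symmetric bound for the integral of $F$ over $\{F<2/\rho\}$. Combining these bounds with Step 2 and (17),
$$D\le48\Sigma+\frac1{2M}\int|\ell-m|\,\mathrm d\mu.\tag{19}$$

*Step 4: conclusion.* Take $P=\hat Q(\cdot|x,u)$ and the corresponding $\mu_i$. After subtracting the constant $\varphi(m)$, the left side of (7) is at most $\delta D$. The last term in (19) is always at most $L/M$. If $M\ge K$, it is at most $D/2$, and then $D\le96\Sigma$. Use the levels of all the $\mu_i$, each with weight $96\delta$. The total weight is $O(\delta L\Lambda(M))$, which proves both statements. ∎
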